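# Sequential identification of partially-joint score subspaces can require doubly exponentially small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partially-joint structure identification (PSI) algorithm of Choi and Jung finds the scores shared by subsets of $K$ data blocks. It repeatedly computes a flag mean of score subspaces and peels it off. We study how much noise this procedure tolerates when the score matrix has bounded condition number and the index-sets are visited in a fixed order of decreasing size. For every $\delta\in(0,1)$, every sufficiently large fixed bound on the condition number and all large $K$, the worst-case tolerance lies between $\exp(-2^{(1+\delta)K})$ and $\exp(-2^{(1-\delta)K})$. The examples that limit the tolerance have sample size exponential in $K$. They exist for every ordering, and they defeat every angle threshold and every near-optimal replacement for the flag mean. With the flag mean, failure also occurs with high probability under independent Gaussian noise. In contrast, an estimator without peeling tolerates subspace errors of order $K^{-1/2}$ on the same models. If all scores are orthogonal, PSI itself tolerates errors of order $4^{-K}K^{-4}$.

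## 1. Introduction

Multi-source data record several groups of variables on one set of subjects. With $K$ groups and $n$ subjects, a common model is
$$X_k=Z_k+\text{noise}\in\mathbb R^{p_k\times n},\qquad k=1,\dots,K,$$
where $Z_k$ has low rank. The row space $[V_k]\subset\mathbb R^n$ of $Z_k$ is its signal score subspace. Lock et al. (2013) and Feng et al. (2018) divide the scores into joint and individual ones. Gaynanova and Li (2019) also allow a score to be shared by any subset $S$ of the blocks.

Choi and Jung (2022) define the number $r(S)$ of such scores from the subspaces $[V_k]$ alone. In their framework, scores belonging to disjoint sets of blocks need not be orthogonal. Their algorithm, PSI, visits the sets $S$ from the largest to the smallest, accepts directions that are close to all blocks in $S$, and peels each accepted direction from those blocks. Their theorems concern uniqueness of the noiseless decomposition and do not address noisy input.

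In this paper, we show that the worst-case noise tolerance of PSI is doubly exponentially small in $K$, for a sufficiently large fixed bound $\kappa$ on the condition number of the scores. An index-set with positive rank multiplies a small current error by at most $10\kappa K$, however many scores it contains. Conversely, for any ordering, nearly all of the exponent in the count $2^K$ of index-sets can be realized by a chain along which the error grows geometrically. The growth comes from peeling together with non-orthogonal scores. Removing either one removes the doubly exponential behavior.

Statistical theory for related methods has developed quickly. Yang and Ma (2025) give error bounds and minimax lower bounds for the fully joint subspace, and Song et al. (2026) obtain the minimax rate for two blocks with comparable ranks. Prothero et al. (2024) search for partially shared directions using angle bounds. Kim and Jung (2026) derive asymptotic alignment tests for a fixed number of blocks and extend their procedure to partially shared components. To our knowledge, the propagation of error through the index-sets has not been quantified, and no finite-noise guarantee or lower bound is available for PSI.

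Error propagation under deflation has been studied for principal components by Liao et al. (2024). For orthogonal tensor decomposition, Anandkumar et al. (2014) and Mu et al. (2015) exploit the fact that deflation errors affect later components only at higher order. Our result for orthogonal scores uses the same idea. Our lower bound is in the spirit of Wilkinson's (1961) growth example for Gaussian elimination. Its proof combines the Sauer–Shelah lemma with an invariant-cone argument of the kind used in hyperbolic dynamics.

Section 2 specifies the model, and Section 3 describes the algorithm and its variants. Section 4 states the main results. All proofs are in Appendix A.

## 2. Statistical framework

### 2.1. Partially-joint structures

An *index-set* is a non-empty subset $S$ of $\{1,\dots,K\}$. We write $[W]$ for the column space of $W$, $\|\cdot\|$ for the Euclidean or operator norm, and $P_k$ for the orthogonal projection onto $[V_k]$. For an orthogonal projection $A$, let $\operatorname{dist}(x,A)=\|(I-A)x\|$.

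**Definition 1.** The subspaces $[V_1],\dots,[V_K]$ form a *$\kappa$-regular model* if there are matrices $W_S\in\mathbb R^{n\times r(S)}$ with orthonormal columns, called scores, such that

1. $W_S^TW_T=0$ whenever $S\ne T$ and $S\cap T\neq\emptyset$;
2. $[V_k]=\bigoplus_{S\ni k}[W_S]$ for every $k$;
3. the concatenation $W$ of all the $W_S$ has full column rank and condition number at most $\kappa$.

The *partially-joint structure* is $\mathfrak S=\{(S,r(S)):r(S)>0\}$. We call $S$ *active* if $|S|\ge2$ and $r(S)>0$. The case $\kappa=1$ means that all scores are orthogonal.

### 2.2. Index-set ordering

An *ordering* lists all index-sets by non-increasing size. It is fixed before the data are seen. Given an ordering, Choi and Jung assign a subspace to each $S$ in turn. They start from $\bigcap_{k\in S}[V_k]$ and successively project out the subspaces of the earlier index-sets that meet $S$.

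They call the model *relatively independent* if, for each $l$, the intersections over index-sets of size $l$ are linearly independent once the intersections over all larger index-sets have been projected out.

**Lemma 2.1.** *A $\kappa$-regular model is relatively independent. For every ordering, the construction of Choi and Jung assigns $[W_S]$ to $S$.*

The target of estimation is therefore unambiguous throughout this paper.

## 3. Estimation

The input consists of projections $\widehat P_k$ onto estimated score subspaces of the correct dimensions. We call it *$\varepsilon$-accurate* if $\max_k\|\widehat P_k-P_k\|\le\varepsilon$.

### 3.1. Partially-joint structure identification

Fix an ordering and a threshold $\lambda\in[0,\pi/2)$, and initialize $A_k=\widehat P_k$. At each $S$ with $|S|\geq2$, PSI repeats the following steps as long as $A_k\neq0$ for all $k\in S$.

- **(a)** Compute a flag mean (Draper et al., 2014), that is, a unit vector $w$ minimizing $\sum_{k\in S}\operatorname{dist}(w,A_k)^2$. It is a leading eigenvector of $\sum_{k\in S}A_k$.
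- **(b)** Accept $w$ if $\operatorname{dist}(w,A_k)<\sin\lambda$ for all $k\in S$. Otherwise go to the next index-set.
- **(c)** For $k\in S$, replace $A_k$ by $A_k-q_kq_k^T$, where $q_k=A_kw/\|A_kw\|$. This intersects the range of $A_k$ with $w^\perp$.

The estimate $\hat r(S)$ is the number of directions accepted at $S$. For a singleton, $\hat r(\{k\})$ is the final rank of $A_k$. A run is *correct* if $\hat r(S)=r(S)$ for all $S$.

A small example shows how step (c) passes errors forward.

**Example 3.1.** Let $e_0,e_1$ and $a_i,z_i$ $(1\le i\le K-2)$ be orthonormal, and put
$$e_{i+1}=\tfrac14\big(e_{i-1}+\sqrt{14}\,a_i+z_i\big).$$
Give $e_i$ the index-set $\{i,i+1\}$ for $1\le i\le K-1$, and give $a_i$ the index-set $\{i\}$. This model is $11$-regular, and every block has rank at most three.

Suppose that $\{1,2\},\{2,3\},\dots$ are visited in this order, with $\lambda$ as in Theorem 1 below. Replace $e_1$ by $e_1-he_0$ in the first block only. As $h\to0$, block $i$ arrives at the stage $\{i,i+1\}$ containing
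$$e_i-(-2)^{i-1}h\,e_{i-1}+O(h^2)$$
in place of $e_i$. The first-order error doubles at every stage. See Section A.5.

### 3.2. Other centres and the noise tolerance

One might hope to improve the algorithm by changing step (a). A *centre rule* is any way of choosing a unit vector $w$ such that
$$\frac1{|S|}\sum_{k\in S}\operatorname{dist}(w,A_k)\le2\min_{\|x\|=1}\max_{k\in S}\operatorname{dist}(x,A_k).\tag{1}$$
Any minimizer of an $\ell_p$ norm of the distances, $1\le p\le\infty$, satisfies (1). This includes the flag mean, the flag median and the minimax centre. The same holds if angles are used in place of distances.

**Definition 2.** For an ordering $\pi$, the *tolerance* $\varepsilon^*(K,\kappa,\pi)$ is the supremum of all $\varepsilon$ with the following property. For every $\kappa$-regular model with $K$ blocks and every $\varepsilon$-accurate input, PSI is correct for at least one $\lambda$.

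The threshold may here depend on the input and on the truth. An upper bound on $\varepsilon^*$ therefore applies to every method of tuning.

### 3.3. An estimator without peeling

As a benchmark, we apply singular value thresholding, as in Feng et al. (2018), to each index-set separately. Let $\hat c(S)$ be the number of eigenvalues of $\sum_{k\in S}(I-\widehat P_k)$ below $1/(4\kappa^2)$, and put
$$\tilde r(S)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\hat c(T).$$

**Proposition 3.1.** *For a $\kappa$-regular model and an $\varepsilon$-accurate input with $\varepsilon<1/(2\kappa\sqrt K)$, we have $\tilde r(S)=r(S)$ for all $S$.*

## 4. Theory

We first give guarantees that do not depend on $n$ or on the sizes of the ranks.

**Theorem 1.** *Consider a $\kappa$-regular model with $m$ active index-sets, and let $\sin\lambda=1/(2\kappa\sqrt K)$. For every ordering, PSI is correct on every $\varepsilon$-accurate input in each of the following cases:*

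*(a) $\varepsilon\le(10\kappa K)^{-(m+1)}$;*

*(b) $\kappa=1$ and $\varepsilon\le1/\{600(m+1)^2K^4\}$.*

Since $m$ can be almost $2^K$, the requirement in (a) is doubly exponential in the worst case. Our main result shows that this cannot be avoided.

**Theorem 2.** *There are absolute constants $C$ and $K_0$ with the following property. Let $K\ge K_0$ and $1\le d\le K/8$ be integers, and put*
$$R=100K/d,\qquad M=\sum_{j=0}^{4d}\binom Kj .$$
*Let $N$ be an integer with $4K\le N\le 2^K/(8KM^3)$. For every ordering there is a $2R^{22}$-regular model, with $n=3N+2$ and at most $2N+3$ active index-sets, for which the following hold.*

*(a) There is a $2^{-N}$-accurate input on which the algorithm is incorrect for every $\lambda$ and every centre rule.*

*(b) Let $Z_k\in\mathbb R^{n\times n}$ have row space $[V_k]$ and all nonzero singular values equal to one. Let $X_k=Z_k+\tau E_k$, where the entries of all the $E_k$ are independent standard normal and*
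$$2^{-N}\le\tau\le R^{-CK}.$$
*Obtain $\widehat P_k$ from the singular value decomposition of $X_k$, truncated at the true rank. With probability at least $1-2^{-K}$, PSI with the flag mean is incorrect for every $\lambda$.*

Taking $d$ proportional to $K$ keeps the condition number bounded. Taking $d=1$ gives the longest chain.

**Corollary 1.** *(a) For every $\delta\in(0,1)$ there is $\kappa_\delta$ such that, for each fixed $\kappa\ge\kappa_\delta$, all large $K$ and every ordering $\pi$,*
$$\exp\big(-2^{(1+\delta)K}\big)\le\varepsilon^*(K,\kappa,\pi)\le\exp\big(-2^{(1-\delta)K}\big).$$
*(b) For $\kappa=2(100K)^{22}$, all large $K$ and every ordering $\pi$,*
$$K^{-14}\,2^K\le\log\frac1{\varepsilon^*(K,\kappa,\pi)}\le24\cdot2^K\log K.$$

The mechanism can be seen in three dimensions. Let $e_{i-1},e_i,e_{i+1}$ be orthonormal. The planes
$$\operatorname{span}(e_i-ge_{i-1},\,e_{i+1})\quad\text{and}\quad\operatorname{span}(e_i,\,e_{i+1}+te_{i-1})$$
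meet along $e_i-ge_{i-1}-(g/t)e_{i+1}$. Peeling this direction tilts $e_{i+1}$ towards $e_i$ by about $g/t$. The next index-set then meets the same situation with a larger error. The proof realizes $N$ such steps inside a regular model and an arbitrary ordering.

**Remark 1.** The constants have not been optimized, and the $\kappa_\delta$ we obtain is very large. The results concern growth in $K$ and do not conflict with the good performance reported by Choi and Jung for $K=3$. By Theorem 1(a), doubly exponential sensitivity at fixed $\kappa$ requires exponentially many active index-sets. Orderings chosen adaptively from the data are not covered.

## A. Proofs

### A.1. Basic facts

We use the identity $\|A-B\|=\|(I-B)A\|$ for orthogonal projections of equal rank.

At any point of a run, $B_k$ denotes the noiseless counterpart of $A_k$. It projects onto the sum of those $[W_T]$, $T\ni k$, whose stage has not been completed. The *current error* is $\eta=\max_k\|A_k-B_k\|$.

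**Lemma A.1.** *Let $W$ have unit columns, full column rank and condition number at most $\kappa$. For $k\in S$, let $B_k$ project onto the span of a set of columns of $W$. Let $J$ project onto the span of the columns common to all these sets. Suppose that every other column is missing from at least $d$ of the sets, where $1\le d\le|S|$. Then, for all $x$,*
$$\sum_{k\in S}\operatorname{dist}(x,B_k)^p\ge d\,\kappa^{-p}\operatorname{dist}(x,J)^p,\qquad p=1,2.$$

*Proof.* Append an orthonormal basis of $[W]^\perp$ to $W$. This does not change the extreme singular values, because $\sigma_{\min}\le1\le\sigma_{\max}$. Write $x=Wc$. Let $c'$ consist of the coefficients of the non-common columns, and $c_k$ of those missing from the $k$th set. Then
$$\operatorname{dist}(x,B_k)\ge\sigma_{\min}\|c_k\|,\qquad\operatorname{dist}(x,J)\le\sigma_{\max}\|c'\|.$$
By assumption, $\sum_k\|c_k\|^2\ge d\|c'\|^2$. Since $\|c_k\|\le\|c'\|$, also $\sum_k\|c_k\|\ge d\|c'\|$. ∎

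*Proof of Lemma 2.1.* Linear independence gives $\bigcap_{k\in S}[V_k]=\bigoplus_{T\supseteq S}[W_T]$. After the $[W_T]$ with $|T|>l$ are projected out, the intersections with $|S|=l$ become the images of the $[W_S]$. These images are linearly independent.

For the second claim, use induction along the ordering. An earlier set $T'$ that meets $S$ meets every $T\supseteq S$. Projecting out $[W_{T'}]$ therefore annihilates $[W_T]$ if $T=T'$ and fixes it otherwise. All proper supersets of $S$ come earlier, so exactly $[W_S]$ remains. ∎

*Proof of Proposition 3.1.* Stack the matrices $I-P_k$, $k\in S$. The null space of the stack has dimension $\sum_{T\supseteq S}r(T)$. By Lemma A.1 with $d=1$, its nonzero singular values are at least $1/\kappa$. Replacing $P_k$ by $\widehat P_k$ moves each singular value by at most $\sqrt K\varepsilon<1/(2\kappa)$. Hence $\hat c(S)=\sum_{T\supseteq S}r(T)$, and Möbius inversion finishes the proof. ∎

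### A.2. Proof of Theorem 1

Suppose that the $B_k$, $k\in S$, have no score in common. Lemma A.1 then gives $\max_{k\in S}\operatorname{dist}(x,B_k)\ge1/(\kappa\sqrt K)$ for every unit $x$. So nothing is accepted as long as $\eta\le1/(2\kappa\sqrt K)$. This handles inactive stages and the termination of active ones.

The next lemma shows that errors do not accumulate with the rank inside one stage.

**Lemma A.2.** *Suppose that an active stage $S$ begins with projections $A_k,B_k$ and error at most $\eta\le(10\kappa K)^{-2}$. Let $s=|S|$ and $J=W_SW_S^T$. Then exactly $r(S)$ directions are accepted, and the error afterwards is at most $10\kappa K\eta$.*

*Moreover, let the columns of $\widehat W$ be the accepted directions, and those of $Q_k$ the directions peeled from block $k$. With $T_k=Q_k^T\widehat W$,*
$$A_k\widehat W=Q_kT_k,\qquad\|T_k-I\|\le4s\eta,\qquad\Big\|s\widehat W-\sum_{k\in S}Q_k\Big\|\le8s^2\eta^2,\tag{2}$$
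$$\|(I-J)\widehat W\|\le5\kappa s\eta,\qquad\|(I-J)Q_k\|\le9\kappa s\eta.\tag{3}$$

*Proof.* Let $\psi_i$ be the minimum in step (a) at the $i$th repetition. Suppose that $j\geq0$ directions $w_1,\dots,w_j$ have been accepted with all $\psi_i\le5s\eta^2$. For now, let $\widehat W$ and $Q_k$ have the corresponding $j$ columns.

Each $Q_k$ has orthonormal columns. So does $\widehat W$, because each flag mean lies in the sum of the current subspaces, which are orthogonal to the earlier flag means. Also $(A_k-Q_kQ_k^T)\widehat W=0$, which is the first identity in (2).

Put $c_{ki}=q_{ki}^Tw_i\in(0,1]$, where $q_{ki}$ is the $i$th column of $Q_k$. The eigenvector equation is
$$\sum_kc_{ki}q_{ki}=(s-\psi_i)w_i,$$
and $0\le1-c_{ki}\le\psi_i$. Therefore
$$s\widehat W-\sum_kQ_k=\widehat W\operatorname{diag}(\psi_i)-\sum_kQ_k\operatorname{diag}(1-c_{ki})$$
has norm at most $5s(s+1)\eta^2\le8s^2\eta^2$. For every unit vector $a$, it follows that
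$$\sum_k\|(\widehat W-Q_k)a\|^2=2(\widehat Wa)^T\Big(s\widehat W-\sum_kQ_k\Big)a\le16s^2\eta^2.\tag{4}$$
In particular $\|T_k-I\|\le4s\eta\le1/2$. This proves (2) for these $j$ columns.

If $j<r(S)$, choose a unit $x\in[W_S]$ with $\widehat W^Tx=0$. We have $\operatorname{dist}(x,A_k)\le\eta$ and
$$T_k^TQ_k^Tx=\widehat W^T(A_k-I)x,$$
so $\|Q_k^Tx\|\le2\eta$. Thus $\operatorname{dist}(x,A_k-Q_kQ_k^T)^2\le5\eta^2$, and $\psi_{j+1}\le5s\eta^2<\sin^2\lambda$. The next direction is accepted, and the induction continues up to $j=r(S)$.

Now $\operatorname{dist}(\widehat Wa,B_k)\le\|(\widehat W-Q_k)a\|+\eta$. Together with (4) and Lemma A.1, this gives the first bound in (3). The second follows from (4). Hence $\|Q_kQ_k^T-J\|\le9\kappa s\eta$, and the new error is at most $10\kappa K\eta\le1/(2\kappa\sqrt K)$. No further direction is accepted. ∎

Part (a) follows by applying Lemma A.2 at each of the $m$ active stages. The singleton ranks are then correct by counting dimensions.

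For part (b), let $\Lambda$ project onto all scores whose stage has been completed, and let $\Pi=I-\Lambda$. Since $\kappa=1$, the projections $\Lambda,J,P_k,B_k$ all commute. Let $\Delta_k=\widehat P_k-A_k$, which projects onto the part peeled from block $k$, and define
$$\beta=\max_k\|\Pi\Delta_k\|,\qquad\xi=2\varepsilon+\beta.$$
We show by induction that after $i$ active stages the run is correct so far and $\beta\le3iK\varepsilon$.

A unit vector in the range of $\Delta_k$ is within $\varepsilon+\beta$ of the range of $P_k\Lambda$. These two projections have equal rank, and
$$A_k-B_k=(\widehat P_k-P_k)-(\Delta_k-P_k\Lambda).$$
Hence
$$\|A_k-B_k\|\le\xi,\qquad\|\Pi(A_k-B_k)\Pi\|\le\varepsilon+\xi^2.$$
The induction hypothesis gives $\xi\le3(m+1)K\varepsilon\le(10K)^{-2}$. So inactive stages accept nothing, and Lemma A.2 applies at the next active stage with $\eta=\xi$.

Put $\Pi'=\Pi-J$. From (2), (3) and $\|\Lambda\widehat W\|\le5s\xi$, we obtain
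$$\|\Pi'(A_k\widehat W-Q_k)\|=\|\Pi'Q_k(T_k-I)\|\le36s^2\xi^2,\qquad\|\Pi'(A_k-B_k)\widehat W\|\le\varepsilon+6s\xi^2.$$
The matrix $H=\sum_{k\in S}(I-B_k)$ commutes with $\Pi'$ and is at least the identity on the range of $\Pi'$. Moreover,
$$H\Pi'\widehat W=\Pi'\Big(s\widehat W-\sum_kQ_k\Big)-\sum_k\Pi'(A_k\widehat W-Q_k)+\sum_k\Pi'(A_k-B_k)\widehat W.$$
Thus $\|\Pi'\widehat W\|\le s\varepsilon+43s^3\xi^2$. Finally,
$$\Pi'Q_k=\Pi'(Q_k-A_k\widehat W)+\Pi'(A_k-B_k)\widehat W+B_k\Pi'\widehat W$$
has norm at most $2s\varepsilon+63s^3\xi^2$. By the assumption on $\varepsilon$, this is at most $3K\varepsilon$. So $\beta$ increases by at most $3K\varepsilon$, which completes the induction. ∎

### A.3. Proof of Theorem 2

Throughout this section, $K$ is large, $R\ge800$ and $s=\lfloor K/2\rfloor$. Note that $s/d\le R/200$.

#### A chain inside an arbitrary ordering

**Lemma A.3.** *There are disjoint $d$-element sets $G,D_1,D_2,D_3\subset\{1,\dots,K-2\}$ and $s$-element sets $S_1,\dots,S_N\subset\{1,\dots,K-2\}$, visited in this order, such that*
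$$S_i\cap(G\cup D_1\cup D_2\cup D_3)=G\cup D_i,\qquad|S_i\setminus S_l|\ge d\quad(l\ne i).$$
*Here and below, the subscript of $D$ is read modulo three.*

*Proof.* There are $\binom{K-2}s\ge2^K/(8K)$ candidate sets. For each of them, at most $M$ sets differ from it in fewer than $2d$ elements. Greedy selection gives at least $2^K/(8KM)$ candidates whose pairwise symmetric differences have size at least $2d$. List them according to the ordering, and cut the list into consecutive batches of $M$ sets.

The Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) states that any family of more than $\sum_{j<4d}\binom{K-2}j$ subsets of $\{1,\dots,K-2\}$ shatters some set $D$ of size $4d$. That is, every subset of $D$ is the intersection of $D$ with a member of the family.

This applies to every batch. There are at most $M$ possible sets $D$, so one of them is shattered by at least $\lfloor2^K/(8KM^3)\rfloor\ge N$ batches. Split it into $G,D_1,D_2,D_3$, and choose $S_i$ with the required intersection from the $i$th such batch. ∎

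#### The model

Let $F=\{1,\dots,K-2\}\setminus(G\cup D_1\cup D_2\cup D_3)$, and put
$$t=R^{-4},\qquad\zeta=10R^{-5}.$$
Take orthonormal vectors $e_0,\dots,e_N$, $z_1,\dots,z_{N-1}$ and $z_1',\dots,z_N'$ in $\mathbb R^n$. The scores of the first $K-2$ blocks are the following vectors, normalized to unit length.

| Score | Index-set | Range |
|---|---|---|
| $e_i$ | $S_i$ | $1\le i\le N$ |
| $u_i=e_i+\zeta z_i'$ | $F\setminus S_i$ | $1\le i\le N$ |
| $y_i=e_{i+1}+te_{i-1}+\zeta z_i$ | $D_i$ | $1\le i\le N-1$ |

Blocks $K-1$ and $K$ have one individual score each. These two unit vectors lie in the remaining plane of $\mathbb R^n$, at an angle $2\varphi$ with $\sin\varphi=R^{-22}$.

Distinct scores whose index-sets meet are orthogonal. Indeed, $F\setminus S_i$ misses $S_i$ and every $D_l$, and $D_i$ misses the index-sets of $e_{i\pm1}$. If $D_i=D_l$ and $i\ne l$, then $y_i$ and $y_l$ involve different basis vectors.

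The index-sets $F\setminus S_i$ and $D_i$ have sizes $K-2-2d-s$ and $d$, both between $1$ and $s-1$. They are therefore visited after $S_N$. There are at most $2N+3$ active index-sets.

Let $W_0$ be the matrix of the normalized scores in the table. The three families have norms at most $1$, $1$ and $1.01$, so $\|W_0\|\le2$. Suppose that
$$x=\sum a_ie_i+\sum b_iu_i+\sum c_iy_i.$$
The $z$ and $z'$ coordinates give $\|(b,c)\|\le\|x\|/\zeta$. The $e$ coordinates then give $\|a\|\le\|x\|+(2+t)\|x\|/\zeta$. Allowing for normalization, $\sigma_{\min}(W_0)\ge\zeta/2.5$.

Thus $W_0$ has condition number at most $R^5/2$. The last two scores contribute the singular values $\sqrt2\cos\varphi$ and $\sqrt2\sin\varphi$. The whole model is therefore $2R^{22}$-regular.

#### The forced run

A correct run accepts exactly one direction at each $S_i$, and nothing else before $S_N$. We therefore study the *forced run*. For $i=1,2,\dots$, it picks $w_i$ by a centre rule at $S_i$ and peels it, without any test.

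At the start of step $i$, let $\eta_i$ be the current error, and put
$$f_i=\max_{k\in S_i}\operatorname{dist}(e_i,A_k)\le\eta_i.$$
Choose the sign of $w_i$ so that $w_i=ce_i+v$ with $c\ge0$ and $v\perp e_i$. Define
$$g_{i+1}=w_i^Te_{i+1},\qquad L=R^6/100,\qquad\eta_*=R^{-12}.$$

At step $i$, every column of $W_0$ other than $e_i$ is missing from at least $d$ of the $B_k$, $k\in S_i$. For $e_l$, use the blocks in $S_i\setminus S_l$. For $u_l$ and $y_l$, use those in $G$. Lemma A.1 gives, for $x\perp e_i$,
$$\frac1s\sum_{k\in S_i}\operatorname{dist}(x,B_k)\ge400R^{-6}\|x\|,\qquad\frac1s\sum_{k\in S_i}\operatorname{dist}(x,B_k)^2\ge800R^{-11}\|x\|^2.\tag{5}$$

**Lemma A.4.** *Let $i<N$ and $\eta_i\le\eta_*$, and let $A_k'$ be the projections after step $i$. Then*
$$\|v\|\le Lf_i,\qquad\eta_{i+1}\le\eta_i+3Lf_i\le R^6\eta_i,\tag{6}$$
$$\big\|(I-A_k')e_{i+1}-g_{i+1}\mathbf 1\{k\in S_i\}e_i\big\|\le4\eta_i\qquad(k\in S_{i+1}).\tag{7}$$

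*Proof.* Taking $x=e_i$ in (1) shows that the average of $\operatorname{dist}(w_i,A_k)$ over $k\in S_i$ is at most $2f_i$. Also,
$$\operatorname{dist}(v,B_k)\le\operatorname{dist}(w_i,A_k)+f_i+\eta_i\|v\|.$$
Averaging and using (5) gives $400R^{-6}\|v\|\le3f_i+\eta_i\|v\|$. Hence $\|v\|\le Lf_i$.

For $k\in S_i$ we then have $\operatorname{dist}(w_i,A_k)\le f_i+\|v\|\le2Lf_i<1$. So $q_k$ is defined, and
$$\|q_kq_k^T-e_ie_i^T\|\le\operatorname{dist}(w_i,A_k)+\|v\|\le3Lf_i.$$
This proves (6).

For $k\in S_{i+1}$ we have $\operatorname{dist}(e_{i+1},A_k)\le\eta_i$, which proves (7) when $k\notin S_i$. When $k\in S_i$, put $p=A_kw_i$. Then
$$(I-A_k')e_{i+1}=(I-A_k)e_{i+1}+(p^Te_{i+1})\,p/\|p\|^2.$$
Here $|p^Te_{i+1}-g_{i+1}|\le\eta_i$ and $\|p-e_i\|\le4L\eta_i$. Thus
$$\big\|p/\|p\|^2-e_i\big\|=\|p-e_i\|/\|p\|\le5L\eta_i.$$
Since $|g_{i+1}|\le L\eta_i$, the left side of (7) is at most $3\eta_i+5L^2\eta_i^2\le4\eta_i$. ∎

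Put $S_0=S_1\setminus D_1$, as notation only. Call step $i$ *dominant* if $g_i\ne0$ and, at its start,
$$\eta_i\le R^2|g_i|,\qquad\big\|(I-A_k)e_i-g_i\mathbf 1\{k\in S_{i-1}\}e_{i-1}\big\|\le|g_i|/R\quad(k\in S_i).\tag{8}$$
The number $g_1$ will be specified with the input when it is needed.

**Lemma A.5.** *Suppose that step $i<N$ is dominant and $\eta_i\le\eta_*$. Then step $i+1$ is dominant, and*
$$|g_{i+1}|\ge\tfrac12R^4|g_i|,\qquad\max_{k\in S_i}\operatorname{dist}(w_i,A_k)\ge2|g_i|/R.$$

*Proof.* Write $g=g_i$ and $\chi_k=\mathbf 1\{k\in S_{i-1}\}$.

*Step 1: a direction close to all blocks.* Let $\omega=g(e_{i-1}+e_{i+1}/t)$. We claim that
$$\|(I-B_k)\omega-g\chi_ke_{i-1}\|\le2\zeta|g|/t=20|g|/R\qquad(k\in S_i).\tag{9}$$
If $k\in D_i$, then $\chi_k=0$ and $\omega$ is within $\zeta|g|/t$ of $(g/t)y_i$.

Now let $k\in S_i\setminus D_i$. The range of $B_k$ contains $e_{i+1}$ or $u_{i+1}$, so $\operatorname{dist}(e_{i+1},B_k)\le\zeta$. There are two cases for $e_{i-1}$.

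- If $\chi_k=1$, then $B_ke_{i-1}=0$. For $i\ge2$ this holds because $e_{i-1}$ has been removed from block $k$. For $i=1$ it holds because $e_0$ occurs only in $y_1$.
- If $\chi_k=0$, then $i\ge2$ and $k\in F\setminus S_{i-1}$. The range of $B_k$ contains $u_{i-1}$, so $\operatorname{dist}(e_{i-1},B_k)\le\zeta$.

This proves (9).

By (8), (9) and $\eta_i\|\omega\|\le|g|/R$, we have $\operatorname{dist}(e_i-\omega,A_k)\le22|g|/R$ for all $k\in S_i$. Since $\|e_i-\omega\|\ge1$, condition (1) gives
$$\sum_{k\in S_i}\operatorname{dist}(w_i,A_k)\le44s|g|/R\le0.22\,d\,|g|.$$
So there are $k_1\in G$ and $k_2\in D_i$ at which this distance is at most $0.22|g|$. Note that $\chi_{k_1}=1$ and $\chi_{k_2}=0$.

*Step 2: amplification.* We have $f_i\le2|g|$ by (8), so $\|v\|\le L\min(2|g|,\eta_i)$ by (6). Expand
$$(I-A_k)w_i=c(I-A_k)e_i+(I-B_k)v+(B_k-A_k)v.$$
Using $1-c\le\|v\|^2$, we obtain for $k\in S_i$
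$$\|(I-A_k)w_i-g\chi_ke_{i-1}-(I-B_k)v\|\le|g|/R+\|v\|^2|g|+\eta_i\|v\|\le2|g|/R.\tag{10}$$

The range of $B_{k_1}$ is spanned by the $e_l$ with $l\ge i$. The range of $B_{k_2}$ is spanned by vectors $e_l$ and $y_l$ with $l\equiv i\pmod3$. Hence
$$B_{k_1}e_{i-1}=0,\qquad B_{k_2}(e_{i-1}-te_{i+1})=0.$$
Taking inner products with these two vectors in (10) gives
$$|g+v^Te_{i-1}|\le|g|/4,\qquad|v^Te_{i-1}-tg_{i+1}|\le|g|/4.$$
Thus $|g+tg_{i+1}|\le|g|/2$, and $|g_{i+1}|\ge R^4|g|/2$.

*Step 3: the angle is not too small.* The vector $\nu=10e_{i-1}/R-z_i$ is orthogonal to $y_i$, and it is annihilated by both $B_{k_1}$ and $B_{k_2}$. Take its inner product in (10) for $k_1$ and for $k_2$, and subtract. Since $\|\nu\|\le1.01$,
$$\operatorname{dist}(w_i,A_{k_1})+\operatorname{dist}(w_i,A_{k_2})\ge\big(10/\|\nu\|-4\big)|g|/R\ge4|g|/R.$$

*Step 4: dominance persists.* By (6),
$$\eta_{i+1}\le(R^2+6L)|g|\le R^2|g_{i+1}|.$$
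The error in (7) is at most $4R^2|g|\le|g_{i+1}|/R$. These are the two conditions in (8) at step $i+1$. ∎

**Lemma A.6.** *Suppose that, for some $j\le N/2$, a forced run has $\eta_1,\dots,\eta_j\le\eta_*$, and step $j$ is dominant with $|g_j|\ge2^{-N}$. Then it is not the beginning of a correct run for any $\lambda$.*

*Proof.* Assume that it is. If $\eta_i\le\eta_*$ for all $i\le N-1$, Lemma A.5 gives
$$|g_N|\ge(R^4/2)^{N/2}\,2^{-N}>1,$$
which is impossible. So there is a first $i$ with $\eta_{i+1}>\eta_*$, and $j\le i\le N-2$.

Step $i$ is dominant. By (6) and (8), $\eta_i>R^{-18}$ and $|g_i|>R^{-20}$. Since $w_i$ was accepted, Lemma A.5 gives
$$\sin\lambda>2R^{-21}.$$

A correct run leaves blocks $K-1$ and $K$ unchanged until the stage $\{K-1,K\}$. The bisector of their true scores is within $R^{-22}+\varepsilon'$ of both input subspaces, where $\varepsilon'$ is the input error in these two blocks. In both applications below $\varepsilon'\le R^{-22}$, and we make this a hypothesis of the lemma. By (1), the chosen centre is then within $8R^{-22}<\sin\lambda$ of both blocks. It is accepted although $r(\{K-1,K\})=0$, a contradiction. ∎

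#### Proof of part (a)

For $k\in S_0$, replace the score $e_1$ of block $k$ by $e_1-he_0$. Leave everything else unchanged. Then $\eta_1\le h$, and
$$(I-\widehat P_k)e_1=\frac{h(e_0+he_1)}{1+h^2}\qquad(k\in S_0).$$
This vector is within $h^2$ of $he_0$. For $0<h\le\eta_*$, step $1$ is therefore dominant with $g_1=h$.

Take $h=2^{-N}$, which is at most $\eta_*$ for large $K$. The last two blocks are unperturbed, so Lemma A.6 applies with $j=1$. ∎

#### Proof of part (b)

Random noise need not make the first step dominant. We show that one of the first $j=2K$ steps is dominant with high probability, because errors would otherwise grow too slowly. Put $\Gamma=R^4/4$.

**Lemma A.7.** *If $\eta_1,\dots,\eta_j\le\eta_*$ and none of the steps $2,\dots,j$ is dominant, then $|g_j|\le R^4\Gamma^{j-1}\eta_1/25$.*

*Proof.* By (7), a non-dominant step $i\ge2$ has $|g_i|\le\max(\eta_i/R^2,\,4R\eta_{i-1})$. Again by (7),
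$$f_i\le|g_i|+4\eta_{i-1}\le\eta_i/R^2+5R\eta_{i-1}.$$
Now (6) gives $\eta_2\le R^6\eta_1/4$ and
$$\eta_{i+1}\le R^4\eta_i/8+R^7\eta_{i-1}.$$
Induction yields $\eta_i\le R^2\Gamma^{i-1}\eta_1$. Finally, $|g_j|\le L\eta_{j-1}$. ∎

Consider the forced run with flag means on the data $Z_k+Y_k$, and write $\|Y\|=\max_k\|Y_k\|$. If $\widehat U\widehat\Sigma\widehat V^T$ is the truncated singular value decomposition of $Z_k+Y_k$, then
$$(I-P_k)\widehat V=(I-P_k)Y_k^T\widehat U\widehat\Sigma^{-1}.$$
Hence $\eta_1\le2\|Y\|$ when $\|Y\|\le1/2$.

**Lemma A.8.** *There are an absolute constant $C_1\geq1$ and a linear functional $\ell$ such that $\|Y\|\le R^{-C_1j}$ implies $\eta_1,\dots,\eta_j\le\eta_*$ and*
$$|g_j-\ell(Y)|\le R^{C_1j}\|Y\|^2.$$
*With respect to the Frobenius norm on $(Y_1,\dots,Y_K)$, the norm of $\ell$ is at least $(2\Gamma)^{j-1}/\sqrt K$.*

*Proof.* The bound on the $\eta_i$ follows from (6). We next bound derivatives in operator norm.

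The matrix $\widehat P_k$ is the spectral projection of $(Z_k+Y_k)^T(Z_k+Y_k)$ for the eigenvalues inside the circle $|z-1|=1/2$. The matrix $\Omega=w_iw_i^T$ is the spectral projection of $s^{-1}\sum_{k\in S_i}(I-A_k)$ for the single eigenvalue inside $|z|=400R^{-11}$, by (5) and $\eta_i\le\eta_*$. On these circles the resolvents have norm at most $R^{11}$. Differentiating the contour integrals for the projections shows that their first two derivatives are bounded by a fixed power of $R$, independently of $n$.

The remaining operations are
$$w_i=\frac{\Omega e_i}{\|\Omega e_i\|},\qquad A_k'=A_k-\frac{A_kw_iw_i^TA_k}{w_i^TA_kw_i},\qquad g_{i+1}=w_i^Te_{i+1}.$$
Their denominators are at least $1/2$, so their first two derivatives are bounded by absolute constants. By the chain rule, the second derivative of $Y\mapsto g_j$ is at most $R^{C_1j}$ for a suitable $C_1$. Since $g_j=0$ at $Y=0$, Taylor's theorem gives the expansion, with $\ell$ the derivative at zero.

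For the last claim, let
$$Y_k^\circ=-\mathbf 1\{k\in S_0\}\,Z_ke_1e_0^T.$$
Its total Frobenius norm is at most $\sqrt K$. The data $Z_k+hY_k^\circ$ produce exactly the input used in part (a). For small $h>0$, Lemma A.5 gives $|g_j|\ge(2\Gamma)^{j-1}h$. Hence $|\ell(Y^\circ)|\ge(2\Gamma)^{j-1}$. ∎

Now take $Y=\tau E$. The variable $\ell(E)$ is centered normal, with standard deviation at least $(2\Gamma)^{j-1}/\sqrt K$. Since $n\le2^K$, $R\le100K$ and $j=2K$,
$$\mathbb P\big(|\ell(E)|\le2R^4\sqrt n\,\Gamma^{j-1}\big)\le2R^4\sqrt{nK}\,2^{-(j-1)}\le2^{-K-1}$$
for large $K$. We also have $\mathbb P(\|E_k\|>2\sqrt n+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus
$$\mathbb P\big(\max_k\|E_k\|>3\sqrt n\big)\le Ke^{-n/2}\le2^{-K-1}.$$

Work outside these two events, and let $C=2C_1+1$. The bound $\tau\le R^{-CK}$ gives
$$\|Y\|\le R^{-C_1j},\qquad R^{C_1j}\|Y\|^2\le\tau,\qquad\eta_1\le6\tau\sqrt n\le R^{-22}.$$
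Lemma A.8 then yields
$$|g_j|>\tau R^4\sqrt n\,\Gamma^{j-1}.$$
This exceeds the bound in Lemma A.7, so one of the steps $2,\dots,j$ is dominant. By Lemma A.5, step $j$ is dominant too. Moreover $|g_j|\ge\tau\ge2^{-N}$ and $j\le N/2$, and the input error is at most $R^{-22}$. Lemma A.6 shows that no $\lambda$ gives a correct run. ∎

### A.4. Proof of Corollary 1

Since $m+1\le2^K$, Theorem 1(a) gives $\log(1/\varepsilon^*)\le2^K\log(10\kappa K)$. For large $K$, this proves the lower bounds on $\varepsilon^*$ in both parts.

Theorem 2(a) gives $\varepsilon^*\le2^{-N}$ whenever $\kappa\ge2R^{22}$. For part (a), let $h_2$ be the binary entropy, and choose $\alpha\in(0,1/8]$ with $3h_2(4\alpha)<\delta$. Take $d=\lfloor\alpha K\rfloor$. Then $M\le2^{h_2(4\alpha)K}$, and $R\le200/\alpha$ for large $K$. The largest admissible $N$ satisfies $N\log2\ge2^{(1-\delta)K}$ for large $K$. So $\kappa_\delta=2(200/\alpha)^{22}$ suffices.

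For part (b), take $d=1$. Then $M\le K^4$, and $N=\lfloor2^K/(8K^{13})\rfloor$ is admissible for large $K$. ∎

### A.5. Details of Example 3.1

The vectors $e_i$ of different parity are orthogonal, and $a_i$ is orthogonal to $e_{i-1}$ and $e_i$. The Gram matrix of the $e_i$ has non-negative entries and row sums at most $5/3$. Hence $\|W\|^2\le8/3$.

For $x=\sum\alpha_ie_i+\sum\beta_ia_i$, put $\tilde\alpha_i=\sum_{j\ge0}4^{-j}\alpha_{i+2j}$. Then
$$x^Te_1=\tilde\alpha_1,\qquad x^Tz_i=\tilde\alpha_{i+1}/4,\qquad\beta_i=x^T(a_i-\sqrt{14}\,z_i).$$
It follows that $\|\alpha\|\le\frac54\|\tilde\alpha\|\le5\|x\|$ and $\|\beta\|\le\sqrt{15}\,\|x\|$. The condition number is at most $\sqrt{320/3}<11$. By Theorem 1, the run is correct for small $h$.

For two blocks, the flag mean bisects the closest pair of unit vectors, and these are the vectors peeled off. They depend smoothly on $h$, because the relevant eigenvalue is simple.

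Suppose that block $i\le K-2$ reaches its stage spanned by $e_i-ge_{i-1}+O(h^2)$ and $a_i+O(h)$, where $g=O(h)$. Block $i+1$ is still exact. Its individual score, if present, is orthogonal to all the vectors involved and plays no role at first order. The vector peeled from it is therefore $e_i+g'e_{i+1}+O(h^2)$, where $g'$ minimizes
$$\min_b\|ge_{i-1}+g'e_{i+1}-ba_i\|^2=(g+g'/4)^2+(g'/4)^2.$$
Thus $g'=-2g$. After peeling, block $i+1$ contains $e_{i+1}-g'e_i+O(h^2)$, and induction gives the claim. ∎
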